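# Exact asymptotic constants for sparse trigonometric approximation of the Wiener classes $\mathcal A_\theta$, $\theta\le1$, in $L_q$, $2\le q<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeller, Stasyuk and T. Ullrich [7] gave dimension-free upper and lower bounds for the best $m$-term trigonometric widths of the Wiener classes $\mathcal A_\theta$ in $L_q$. For $0<\theta\le1$ and $2\le q<\infty$ we determine exactly how far their constants can be improved as $m\to\infty$. For the Wiener algebra the result is
$$\sigma_m(\mathcal A_1)_{L_q}\sim\frac{\Gamma(1+q/2)^{1/q}}{1+m^{-(q-2)/4}}\;m^{-1/2},$$
uniformly in the dimension and on bounded ranges of $q\ge2$. In particular, the asymptotic constant doubles as soon as $q$ exceeds $2$. The main step is a lower bound which shows that, for $q>2$, unbiased random selection of Fourier terms is asymptotically optimal in the worst case. For $2\le p<\infty$ and $2<q<\infty$, the mixed Besov classes $\mathbf B^{1/\theta-1/2}_{p,\theta}$ have the same asymptotic constant as $\mathcal A_\theta$, provided that the dimension grows faster than $\sqrt m$.

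*Keywords and phrases:* best $m$-term approximation; Wiener algebra; asymptotic constants; mixed smoothness.

*2020 Mathematics subject classification:* 42A10, 41A44, 41A46, 41A63.

## 1 Introduction

A function with an absolutely convergent Fourier series can be approximated in $L_q$, $q<\infty$, by $m$ exponentials at a rate that does not deteriorate with the number of variables. Once the rate is known, the constant in front of it decides how many terms a given accuracy requires. In this paper we compute that constant asymptotically.

Let $\Sigma_m$ be the set of trigonometric polynomials on $\mathbb T^d=[0,1)^d$ with at most $m$ non-zero complex coefficients. For a function $f$ and a class $\mathbf F$ put
$$\sigma_m(f)_{L_q}:=\inf_{s\in\Sigma_m}\|f-s\|_q,\qquad \sigma_m(\mathbf F)_{L_q}:=\sup_{f\in\mathbf F}\sigma_m(f)_{L_q}.$$
The Wiener class $\mathcal A_\theta$, $0<\theta\le1$, consists of all $f$ with $\sum_{\mathbf k}|\hat f(\mathbf k)|^\theta\le1$.

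For $2\le q<\infty$ its widths have the classical order $m^{1/2-1/\theta}$. Upper bounds come from a random choice of terms, an idea of Maurey [10] and Makovoz [6], or from greedy algorithms. See DeVore, Temlyakov [1] and Temlyakov [14] for results and history. Exact values are known when the error is a sequence norm of the Fourier coefficients, which includes $L_2$. They are due to Stepanets [13], Gao [3] and V. K. Nguyen, V. D. Nguyen [9]. For $q>2$ the results known to us, including the recent ones for weighted classes [8, 12], do not identify the constant.

The closest work is that of Moeller, Stasyuk and T. Ullrich [7, Section 1 and Theorem 4.4]. For $2\le q<\infty$, $m\ge4q$ and every $d$ they obtain
$$\tfrac12\,3^{-1/2-1/\theta}\le m^{1/\theta-1/2}\,\sigma_m(\mathcal A_\theta)_{L_q}\le16\sqrt q\;4^{1/\theta-1/2}.\tag{1.1}$$
We close this gap for large $m$. Let $\gamma_q:=\Gamma(1+q/2)^{1/q}$, the $L_q$-norm of a standard complex Gaussian variable. By Theorem 4.3 below, for $0<\theta\le1$, $2<q<\infty$ and every $d\ge1$,
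$$\lim_{m\to\infty}m^{1/\theta-1/2}\,\sigma_m(\mathcal A_\theta)_{L_q}=\gamma_q\sqrt{\frac{\theta}{2-\theta}}\,\Big(\frac{2-2\theta}{2-\theta}\Big)^{1/\theta-1},\tag{1.2}$$
where $0^0=1$. For $\theta=1$ and $q=4$, for example, (1.1) leaves the interval $[0.096,\,64]$, and the limit is $2^{1/4}$. For large $q$ we have $\gamma_q\sim\sqrt{q/(2\mathrm e)}$.

Formula (1.2) fails at $q=2$. For $\theta=1$ its right-hand side tends to $1$ as $q\downarrow2$, whereas $\sigma_m(\mathcal A_1)_{L_2}=\frac12m^{-1/2}$. Theorem 4.3 also describes the transition, which takes place for $q-2$ of order $1/\log m$.

Behind (1.2) is a result for prescribed sizes of the coefficients. If their moduli, in non-increasing order, are bounded by a summable sequence $c_1\ge c_2\ge\dots$, the worst $L_2$-error is $(\sum_{j>m}c_j^2)^{1/2}$. Theorem 4.2 identifies the counterpart for $2<q<\infty$ as
$$\gamma_q\Big(\sum_jc_j(\tau-c_j)_+\Big)^{1/2},\qquad\text{where}\quad\sum_j\min\{1,c_j/\tau\}=m.\tag{1.3}$$
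This holds for large $m$, up to factors $1\pm\varepsilon$ in the error and in $m$. In the lower bound the sequence is cut off after $Km$ terms, with $K$ arbitrary but fixed.

The upper bound refines the random selection used in [6, 7]. The probabilities $\min\{1,c_j/\tau\}$ are known from optimal resampling and sparsification [2, 16]. The main new part is the lower bound, for which we use fooling functions of the form
$$f(z,\mathbf y)=\Big(\sum_{k=1}^T\exp(2\pi\mathrm ikz)\Big)\Big(\sum_{j=1}^na_j\exp(2\pi\mathrm iy_j)\Big).$$
The peak of the first factor forces a good approximant to compensate for the terms it omits, as an unbiased estimator does. The second factor makes the resulting error Gaussian. Theorem 3.2 shows that $m$ freely chosen extra frequencies cannot flatten this error.

Finally, we consider Besov classes with mixed smoothness. In [7, Theorem 5.1] their widths are bounded through the embedding of $\mathbf B^{1/\theta-1/2}_{p,\theta}$ into $\mathcal A_\theta$. Theorem 5.2 shows that this loses nothing in high dimensions: for $2\le p<\infty$ and $2<q<\infty$ the limit (1.2) remains valid if $d/\sqrt m\to\infty$. We do not treat the uniform norm or the range $\theta>1$.

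**Notation.** We write $e(x)=\exp(2\pi\mathrm ix)$, $e_{\mathbf k}(\mathbf x)=e(\mathbf k\cdot\mathbf x)$, $\langle f,g\rangle=\int f\bar g$, $a_+=\max\{a,0\}$ and $1/q+1/q'=1$. The $L_q$-norm of a function or a random variable is $\|\cdot\|_q$. The space of trigonometric polynomials with frequencies in $\Lambda$ is $\mathcal T(\Lambda)$. Inside $\sigma_m$, a space stands for its unit ball. The relation $a_m\sim b_m$ means $a_m/b_m\to1$.

## 2 Coefficient classes and a variance functional

**Definition 2.1.** Let $c=(c_j)$ be a non-negative summable sequence and $\mu>0$. Put
$$V_\mu(c):=\inf\Big\{\sum_jc_j^2\Big(\frac1{t_j}-1\Big):\ 0<t_j\le1,\ \sum_jt_j\le\mu\Big\},$$
where indices with $c_j=0$ are omitted. We write $V_\mu(f)$ if $c$ consists of the moduli of the Fourier coefficients of $f$. For non-increasing $c$, let $\mathcal F(c)$ be the class of all $f=\sum_ja_je_{\mathbf k_j}$ with distinct $\mathbf k_j\in\mathbb Z^d$ and $|a_j|\le c_j$.

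Clearly $V_\mu(c)$ is non-increasing in $\mu$, and it vanishes if $c$ has at most $\mu$ non-zero entries. For a dual description we use
$$\varphi_\tau(a):=\tau^2-(\tau-a)_+^2,\qquad a\ge0,\ \tau>0.$$
This function is non-decreasing in $a$ and satisfies $0\le\varphi_\tau(a)\le\min\{\tau^2,2\tau a\}$.

**Lemma 2.2.** *We have*
$$V_\mu(c)=\sup_{\tau>0}\Big(\sum_j\varphi_\tau(c_j)-\mu\tau^2\Big).\tag{2.1}$$
*If $c$ has more than $\mu$ non-zero entries, choose $\tau$ with $\sum_j\min\{1,c_j/\tau\}=\mu$. Then this $\tau$ attains the supremum, the numbers $t_j=\min\{1,c_j/\tau\}$ attain the infimum, and $V_\mu(c)=\sum_jc_j(\tau-c_j)_+$.*

*Proof.* For $a>0$ and $0<t\le1$ we have $a^2(1/t-1)+\tau^2t\ge\varphi_\tau(a)$, with equality at $t=\min\{1,a/\tau\}$. Summation gives "$\ge$" in (2.1), and equality for the stated $\tau$, which exists by continuity. If $c$ has at most $\mu$ non-zero entries, let $\tau\to0$. ∎

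In particular, if $c$ consists of $N\ge\mu$ entries equal to $a$, then
$$V_\mu(c)=a^2N(N/\mu-1).\tag{2.2}$$

For $0<\theta\le1$ and $1\le\kappa\le\infty$ define
$$h_\kappa(t):=\frac{1-t}{t+(1-t)/\kappa},\qquad C_\theta(\kappa)^2:=\sup_{0<t<1}t^{2/\theta-1}h_\kappa(t).$$
For finite $\kappa\le\kappa'$ we have $h_\kappa\le h_{\kappa'}\le(\kappa'/\kappa)h_\kappa$, and $h_\kappa\uparrow h_\infty$ as $\kappa\to\infty$. Hence $C_\theta$ is continuous and non-decreasing on $[1,\infty]$, with values in $(0,1]$. Elementary maximization gives
$$C_\theta(1)=\sqrt{\frac\theta2}\Big(1-\frac\theta2\Big)^{\frac1\theta-\frac12},\qquad C_\theta(\infty)=\sqrt{\frac{\theta}{2-\theta}}\Big(\frac{2-2\theta}{2-\theta}\Big)^{\frac1\theta-1},\qquad C_1(\kappa)=\frac1{1+\kappa^{-1/2}}.$$

**Lemma 2.3.** *Let $c_j>0$, $\sum_jc_j^\theta\le1$ and $t_j=\min\{1,\mu c_j^\theta\}$. Then $\sum_jt_j\le\mu$ and*
$$\sum_jc_j^2\,h_\kappa(t_j)\le C_\theta(\kappa)^2\mu^{1-2/\theta}.$$
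*In particular, $V_\mu(c)\le C_\theta(\infty)^2\mu^{1-2/\theta}$.*

*Proof.* The terms with $t_j=1$ vanish. For the others, $c_j^2=c_j^\theta(t_j/\mu)^{2/\theta-1}$. ∎

The next lemma lets us use fooling functions with any number of variables.

**Lemma 2.4.** *Let $f\in\mathcal F(c)$ be a trigonometric polynomial on $\mathbb T^D$ and $1\le q<\infty$. Then $\sigma_m(\mathcal F(c))_{L_q(\mathbb T^d)}\ge\sigma_m(f)_{L_q(\mathbb T^D)}$ for every $d\ge1$.*

*Proof.* Let $\mathcal K_R\ge0$ be the Fejér kernel on $\mathbb T^D$ with spectrum $[-R,R]^D\cap\mathbb Z^D$. Take $R$ so large that this set contains the spectrum of $f$. With $M=2R+1$ and $\mathbf v=(1,M,\dots,M^{D-1})$, the map $\mathbf k\mapsto\mathbf k\cdot\mathbf v$ is injective on this set. Define
$$Pu(\mathbf y):=\int_{\mathbb T^d}u(\mathbf x)\,\mathcal K_R(\mathbf y-x_1\mathbf v)\,\mathrm d\mathbf x.$$
By injectivity, $P$ maps each exponential to a multiple of one exponential, and $P1=1$. Thus $P\Sigma_m\subset\Sigma_m$, and Jensen's inequality gives $\|Pu\|_q\le\|u\|_q$. The function $\tilde f(\mathbf x)=f(x_1\mathbf v)$ belongs to $\mathcal F(c)$ and satisfies $P\tilde f=\mathcal K_R*f$. Therefore
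$$\sigma_m(\tilde f)_{L_q}\ge\sigma_m(f)_{L_q}-\|f-\mathcal K_R*f\|_q.$$
Now let $R\to\infty$. ∎

## 3 Two Gaussian estimates

The first estimate serves for the upper bounds.

**Lemma 3.1.** *Let $2\le q<\infty$ and $\varepsilon>0$. There is $\eta>0$ with the following property. Let $f=\sum_ja_je_{\mathbf k_j}$ have distinct frequencies and summable coefficients. Let $t_j\in(0,1]$ be summable, and suppose that for some $V>0$*
$$\sum_j|a_j|^2(1/t_j-1)\le V,\qquad |a_j|/t_j\le\eta\sqrt V\quad\text{whenever }t_j<1.$$
*If $\delta_j\in\{0,1\}$ are independent with $\mathbb E\delta_j=t_j$, then $s=\sum_j\delta_jt_j^{-1}a_je_{\mathbf k_j}$ satisfies*
$$\mathbb E\|f-s\|_q^q\le(1+\varepsilon)\gamma_q^qV^{q/2}.$$

*Proof.* We may assume $V=1$ and $\eta\le1$. For fixed $\mathbf x$, the error is a sum of independent centered variables $X_j$ with $|X_j|\le\eta$. Their variances $v_j=|a_j|^2(1/t_j-1)$ have sum at most $1$. By Bernstein's inequality, each moment of the error is bounded by a constant depending only on its order.

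The function $Q(\mathbf x)=\sum_j\mathbb EX_j^2$ has Fourier coefficients of modulus $v_j$ at the distinct frequencies $2\mathbf k_j$. Hence $\|Q\|_2^2=\sum_jv_j^2\le\eta^2$, and $|Q|\le\sqrt\eta$ outside a set of measure at most $\eta$. That set contributes $O_q(\eta)$ to $\mathbb E\|f-s\|_q^q$.

Consider any sequence of such sums with $\eta\to0$ and $|Q(\mathbf x)|\le\sqrt\eta$. By Lindeberg's theorem, a subsequence converges in distribution to a rotation-invariant complex Gaussian variable of variance at most $1$. The moment bounds imply that the $q$-th moments converge too. Consequently $\mathbb E|f(\mathbf x)-s(\mathbf x)|^q\le\gamma_q^q+o(1)$ as $\eta\to0$, uniformly in all data and in all $\mathbf x$ outside the exceptional set. ∎

The second estimate is a lower Khintchine-type inequality whose constant survives arbitrary sparse perturbations. For a finite non-empty set $I\subset\mathbb Z\setminus\{0\}$, let $\Lambda(I,n)$ consist of all vectors in $\mathbb Z^n$ with exactly one non-zero entry, that entry lying in $I$.

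**Theorem 3.2.** *Let $2<q<\infty$, $\varepsilon>0$ and $B\ge1$. There is $\delta>0$ with the following property. Let $\Lambda=\Lambda(I,n)$ with $\#I\le\delta n$, put $L=\#\Lambda$, and let $m\le BL$. If $W\in\mathcal T(\Lambda)$ satisfies $\|W\|_2\le1$ and $\max_{\mathbf k}|\hat W(\mathbf k)|\le B/\sqrt L$, then*
$$|\langle v,W\rangle|\le\frac{1+\varepsilon}{\gamma_q}\,\|v\|_q\qquad\text{for all }v\in\mathcal T(\Lambda)+\Sigma_m.$$

*Proof. Step 1.* Suppose the contrary. Then there is a sequence of counterexamples with $\#I/n\to0$ and $\|v\|_q=1$. Along it $L\to\infty$. On the probability space $\mathbb T^n$ we have $W=\sum_{j=1}^nw_j(y_j)$ with independent centered summands, and
$$\|w_j\|_\infty\le\eta:=B\sqrt{\#I/n}\to0.$$
Pass to a subsequence along which the covariance matrix of $(\operatorname{Re}W,\operatorname{Im}W)$ converges and $(v,W)$ converges in distribution to a pair $(Y,G)$. By Lindeberg's theorem, $G$ is a centered Gaussian vector in $\mathbb C\cong\mathbb R^2$ with the limiting covariance, which may be degenerate. Moreover, $\|G\|_2\le1$ and $\|Y\|_q\le1$.

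Both $|v|$ and $|vW|$ are bounded in $L_{2q/(q+2)}$. This exponent exceeds $1$, so they are uniformly integrable. In particular,
$$|\mathbb E\,Y\bar G|\ge(1+\varepsilon)/\gamma_q.\tag{3.1}$$

*Step 2.* Fix a real-linear functional $\ell:\mathbb C\to\mathbb R$ and put $\nu=\mathbb E\,\ell(G)^2$. We claim that
$$\mathrm e^{\nu/2}\,\mathbb E\big[Y\mathrm e^{\mathrm i\ell(G)}\big]=\mathbb EY+\mathrm i\,\mathbb E[Y\ell(G)].\tag{3.2}$$
As in the central limit theorem of Salem and Zygmund [11], we use the product
$$R=\prod_{j=1}^n\big(1+\mathrm i\ell(w_j)\big).$$
By independence, $\|R\|_2^2=\prod_j(1+\|\ell(w_j)\|_2^2)$ is bounded. The sum $\sum_j\ell(w_j)^2$ has mean $\nu+o(1)$ and variance $O(\eta^2)$. Since $\log(1+\mathrm ix)=\mathrm ix+x^2/2+O(|x|^3)$, the difference $R-\exp(\mathrm i\ell(W)+\nu/2)$ tends to zero in probability. It is bounded in $L_2$ and $q'<2$, so it also tends to zero in $L_{q'}$. Thus $\int vR$ converges to the left-hand side of (3.2).

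On the other hand, every frequency of $R-1-\mathrm i\ell(W)$ has at least two non-zero entries. The corresponding coefficient is a product of at least two numbers, each of modulus at most $\|\ell\|B/\sqrt L$. For large $L$ it is therefore bounded by $\|\ell\|^2B^2/L$. The polynomial $v$ has at most $m$ frequencies of this kind, so
$$\Big|\int v\,\big(R-1-\mathrm i\ell(W)\big)\Big|\le\sqrt m\,\|v\|_2\,\frac{\|\ell\|^2B^2}{L}\longrightarrow0.$$
Hence $\int vR$ also converges to the right-hand side of (3.2).

*Step 3.* Let $Z$ be the orthogonal projection of $Y$ onto the complex span of $\operatorname{Re}G$ and $\operatorname{Im}G$. Gaussian integration by parts gives
$$\mathrm e^{\nu/2}\,\mathbb E\big[Z\mathrm e^{\mathrm i\ell(G)}\big]=\mathrm i\,\mathbb E[Z\ell(G)]=\mathrm i\,\mathbb E[Y\ell(G)].$$
Together with (3.2), this shows $\mathbb E[(Y-\mathbb EY-Z)\mathrm e^{\mathrm i\ell(G)}]=0$ for every $\ell$. By uniqueness of Fourier transforms, $\mathbb E[Y\mid G]=\mathbb EY+Z$. As $Z$ is symmetric,
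$$\|Z\|_q\le\|\mathbb EY+Z\|_q\le\|Y\|_q\le1.$$
The variable $|Z|^2$ is distributed as $\alpha g_1^2+\beta g_2^2$, where $g_1,g_2$ are independent real standard Gaussians, $\alpha,\beta\ge0$ and $\alpha+\beta=\|Z\|_2^2$. The function $\mathbb E(\alpha g_1^2+\beta g_2^2)^{q/2}$ is convex and symmetric in $(\alpha,\beta)$. For fixed $\alpha+\beta$ it is therefore smallest at $\alpha=\beta$, which means $\|Z\|_q\ge\gamma_q\|Z\|_2$. We conclude that
$$|\mathbb E\,Y\bar G|=|\mathbb E\,Z\bar G|\le\|Z\|_2\le1/\gamma_q.$$
This contradicts (3.1). ∎

**Remark.** Sparsity is essential here. For arbitrary $v$ the best constant is $\|W\|_{q'}$. For $W=n^{-1/2}\sum_je(y_j)$ this tends to $\gamma_{q'}$, which is larger than $1/\gamma_q$.

## 4 Exact asymptotics in $L_q$, $2\le q<\infty$

We begin with the lower bound for a single function.

**Proposition 4.1.** *Let $2<q<\infty$ and $0<\varepsilon<1$. Let $\phi$ be a trigonometric polynomial on $\mathbb T^r$ with $T$ non-zero coefficients, all of modulus one, such that*
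$$\gamma_q\|\phi\|_{q'}\le\varepsilon\sqrt T.\tag{4.1}$$
*There is $\delta=\delta(q,\varepsilon,T)>0$ with the following property. Let $\Lambda=\Lambda(I,n)$ with $\#I\le\delta n$, let $F\in\mathcal T(\Lambda)$, and put $N=T\,\#\Lambda$. Then $f(\mathbf z,\mathbf y)=\phi(\mathbf z)F(\mathbf y)$ satisfies, for all $m$,*
$$\sigma_m(f)_{L_q}^2\ge(1+2\varepsilon)^{-3}\,\gamma_q^2\,V_{m+2\varepsilon N}(f).$$

*Proof.* We may assume $m\le N$, since otherwise the right-hand side vanishes. Take $\delta$ from Theorem 3.2 with $B=T/\varepsilon$. Write $F=\sum_{\lambda\in\Lambda}a_\lambda\zeta_\lambda e_\lambda$ with $a_\lambda\ge0$ and $|\zeta_\lambda|=1$. Fix $s\in\Sigma_m$ and put
$$u=f-s,\qquad E=(1+\varepsilon)\|u\|_q/\gamma_q.$$

*Step 1.* As in the lower bounds of [7], we test $u$ on the frequencies that $s$ does not use. Let $\phi_\lambda$ consist of those terms $\hat\phi(\mathbf k)e_{\mathbf k}$ of $\phi$ for which $\hat s(\mathbf k,\lambda)=0$. Denote their number by $(1-t_\lambda)T$. Then $0\le t_\lambda\le1$ and $T\sum_\lambda t_\lambda\le m$. The function $g=\sum_\lambda\zeta_\lambda\phi_\lambda(\mathbf z)e_\lambda(\mathbf y)$ is orthogonal to $s$, so
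$$A:=\langle u,g\rangle=T\sum_\lambda a_\lambda(1-t_\lambda).$$
Decompose $g=w+\phi(\mathbf z)H(\mathbf y)$, where
$$H=\sum_\lambda\zeta_\lambda(1-t_\lambda)e_\lambda,\qquad w=\sum_\lambda\zeta_\lambda\big(\phi_\lambda-(1-t_\lambda)\phi\big)(\mathbf z)\,e_\lambda(\mathbf y).$$
By Parseval's identity,
$$S:=\|w\|_2^2=T\sum_\lambda t_\lambda(1-t_\lambda).$$

*Step 2.* From (4.1) and $\|H\|_{q'}\le\|H\|_2\le\sqrt{\#\Lambda}$ we get $|\langle u,\phi H\rangle|\le\varepsilon E\sqrt N$.

To treat $w$, fix $\mathbf z$ and put $\rho(\mathbf z)=(\|w(\mathbf z,\cdot)\|_2^2+\varepsilon^2N)^{1/2}$. The polynomial $w(\mathbf z,\cdot)/\rho(\mathbf z)$ lies in $\mathcal T(\Lambda)$ and has $L_2$-norm at most $1$. Its coefficients are bounded by $T/(\varepsilon\sqrt N)\le B/\sqrt{\#\Lambda}$. Furthermore, $u(\mathbf z,\cdot)\in\mathcal T(\Lambda)+\Sigma_m$ and $m\le B\,\#\Lambda$. Theorem 3.2 yields
$$|\langle u(\mathbf z,\cdot),w(\mathbf z,\cdot)\rangle|\le\frac{1+\varepsilon}{\gamma_q}\,\rho(\mathbf z)\,\|u(\mathbf z,\cdot)\|_q.$$
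Integrating in $\mathbf z$ and using the Cauchy–Schwarz inequality and $q\ge2$, we find $|\langle u,w\rangle|\le E(S+\varepsilon^2N)^{1/2}$. Altogether,
$$A\le E\big(\sqrt S+2\varepsilon\sqrt N\big).\tag{4.2}$$

*Step 3.* Let $\tau>0$. By (4.2) and the inequality $2xy\le x^2+y^2$,
$$2\tau A\le(1+2\varepsilon)E^2+\tau^2S+2\varepsilon N\tau^2.$$
For $a\ge0$ and $0\le t\le1$ we have $2\tau a(1-t)+\tau^2t^2\ge\varphi_\tau(a)$. Indeed, for $a\le\tau$ the difference equals $(\tau t-a)^2$, and the case $a>\tau$ follows by monotonicity in $a$. Using $T\sum_\lambda t_\lambda\le m$, we obtain
$$2\tau A-\tau^2S+\tau^2m\ge T\sum_\lambda\big(2\tau a_\lambda(1-t_\lambda)+\tau^2t_\lambda^2\big)\ge T\sum_\lambda\varphi_\tau(a_\lambda).$$
Hence
$$(1+2\varepsilon)E^2\ge T\sum_\lambda\varphi_\tau(a_\lambda)-(m+2\varepsilon N)\tau^2.$$
By (2.1), the supremum of the right-hand side over $\tau$ is $V_{m+2\varepsilon N}(f)$. ∎

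We can now make (1.3) precise. Let $c_{\le M}$ denote the sequence $c$ with all entries of index greater than $M$ replaced by zero.

**Theorem 4.2.** *Let $2<q<\infty$, $0<\varepsilon<1$ and $K\ge1$. There is $m_0=m_0(q,\varepsilon,K)$ such that, for all $m\ge m_0$, all $d\ge1$ and all non-negative, non-increasing, summable sequences $c$,*
$$(1-\varepsilon)\,\gamma_q\sqrt{V_{(1+\varepsilon)m}(c_{\le Km})}\ \le\ \sigma_m(\mathcal F(c))_{L_q}\ \le\ (1+\varepsilon)\,\gamma_q\sqrt{V_{(1-\varepsilon)m}(c)}.$$

*Proof. Step 1 (upper bound).* We may assume that $c$ has more than $m$ non-zero entries. Put $\mu=(1-\varepsilon/2)m$ and $V=V_{(1-\varepsilon)m}(c)$. Let $\tau$ and $t_j$ be the optimizers for $V_\mu(c)$ from Lemma 2.2. Inserting this $\tau$ into the dual formula (2.1) for $V$ gives
$$V\ge V_\mu(c)+\varepsilon m\tau^2/2.$$
Let $f=\sum_ja_je_{\mathbf k_j}\in\mathcal F(c)$. Then $\sum_j|a_j|^2(1/t_j-1)\le V$, and $|a_j|/t_j\le\tau\le\sqrt{2V/(\varepsilon m)}$ whenever $t_j<1$. So Lemma 3.1 applies for large $m$.

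By Chebyshev's inequality, more than $m$ terms are selected with probability at most $4/(\varepsilon^2m)$. Hence some realization $s\in\Sigma_m$ satisfies
$$\|f-s\|_q^q\le\frac{1+\varepsilon}{1-4/(\varepsilon^2m)}\,\gamma_q^qV^{q/2}.$$
For large $m$ the first factor is at most $(1+\varepsilon)^q$.

*Step 2 (lower bound).* Choose $\varepsilon_1>0$ with $(1+2\varepsilon_1)^{-3/2}\ge1-\varepsilon$ and $4\varepsilon_1K\le\varepsilon$. The kernel $\phi(z)=\sum_{k=1}^Te(kz)$ is bounded by $\min\{T,1/(2|z|)\}$ for $|z|\le1/2$. Thus $\|\phi\|_{q'}=O_q(T^{1/q})$, and we can fix $T$ such that (4.1) holds with $\varepsilon_1$. Put $n=\lfloor Km/T\rfloor$ and
$$f(z,\mathbf y)=\phi(z)\sum_{j=1}^nc_{jT}\,e(y_j).$$
Since $c$ is non-increasing, $f\in\mathcal F(c)$. For the same reason,
$$\sum_{j\le Km}\varphi_\tau(c_j)\le T\tau^2+T\sum_{j=1}^n\varphi_\tau(c_{jT})\qquad\text{for all }\tau>0.$$
By (2.1), this gives $V_\mu(f)\ge V_{\mu+T}(c_{\le Km})$ for every $\mu>0$.

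For large $m$, Proposition 4.1 applies with $I=\{1\}$ and $N=nT\le Km$. Moreover, $m+2\varepsilon_1N+T\le(1+\varepsilon)m$. This proves the lower bound for $\sigma_m(f)_{L_q}$, and Lemma 2.4 transfers it to every dimension. ∎

**Remark.** Some truncation is necessary. If $c$ consists of $N$ entries $1/N$, the Hausdorff–Young inequality gives $\|f\|_q\le N^{-1/q}$ on $\mathcal F(c)$, whereas $V_m(c)\to1/m$ as $N\to\infty$.

The next theorem contains (1.2) and the formula in the abstract.

**Theorem 4.3.** *Let $0<\theta\le1$ and $2\le q_0<\infty$. As $m\to\infty$,*
$$\sigma_m(\mathcal A_\theta)_{L_q}\sim\gamma_q\,C_\theta\big(m^{q/2-1}\big)\,m^{1/2-1/\theta},$$
*uniformly in $d\ge1$ and $2\le q\le q_0$.*

*Proof.* By compactness it suffices to consider sequences $(m,q,d)$ with $m\to\infty$, $q\to q_*$ and $m^{q/2-1}\to\kappa\in[1,\infty]$. We have to show that $m^{1/\theta-1/2}\sigma_m(\mathcal A_\theta)_{L_q}\to\gamma_{q_*}C_\theta(\kappa)$.

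*Step 1 (fixed $q>2$).* The class $\mathcal A_\theta$ is the union of the classes $\mathcal F(c)$ with $\sum_jc_j^\theta\le1$. Theorem 4.2 and Lemma 2.3 therefore give the upper bound $\gamma_qC_\theta(\infty)$.

For the lower bound fix $0<t<1$, and let $c$ consist of $N=\lceil m/t\rceil$ entries $N^{-1/\theta}$. Apply Theorem 4.2 with $K=2/t$ and (2.2), and then let $\varepsilon\to0$. This yields
$$\liminf_{m\to\infty}m^{2/\theta-1}\sigma_m(\mathcal A_\theta)_{L_q}^2\ge\gamma_q^2\,t^{2/\theta-1}h_\infty(t).$$
Now take the supremum over $t$. Both bounds are uniform in $d$.

The widths are non-decreasing in $q$, and $\gamma_q$ is continuous. So we have settled the case $q_*>2$, and also the upper bound for $q_*=2$, $\kappa=\infty$.

*Step 2 (upper bound for $q_*=2$, $\kappa<\infty$).* Here we allow some bias. Let $f=\sum_ja_je_{\mathbf k_j}\in\mathcal A_\theta$ with $a_j\ne0$, and put
$$\mu=m-m^{2/3},\qquad t_j=\min\{1,\mu|a_j|^\theta\},\qquad\beta_j=\frac{\kappa t_j}{1+(\kappa-1)t_j}\in(0,1].$$
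With selectors $\delta_j$ as in Lemma 3.1, let $s=\sum_j\delta_j\beta_jt_j^{-1}a_je_{\mathbf k_j}$. By Chebyshev's inequality, $s\in\Sigma_m$ with probability at least $1-m^{-1/3}$.

Write $\mu^{1/\theta-1/2}(f-s)=b+\xi$, where $b$ is deterministic and $\xi$ is centered. The variance $V=\mathbb E|\xi(\mathbf x)|^2$ does not depend on $\mathbf x$. The identity
$$\kappa(1-\beta_j)^2+\beta_j^2(1/t_j-1)=h_\kappa(t_j)$$
and Lemma 2.3 give
$$\kappa\|b\|_2^2+V\le C_\theta(\kappa)^2.\tag{4.3}$$

Only indices with $|a_j|<\mu^{-1/\theta}$ contribute to the error. Hence $\|b\|_\infty\le\sqrt\mu$, and each independent summand of $\xi$ is bounded by $\mu^{-1/2}$. In particular, $\mathbb E|\xi|^4\le3V^2+V/\mu$. With $U=|b|^2+V+1/\mu$ we have, pointwise,
$$\mathbb E|b+\xi|^2\le U,\qquad\mathbb E|b+\xi|^4\le24\,U^2.$$
For $2\le q\le4$, Hölder's inequality then gives
$$\mathbb E|b+\xi|^q\le24^{q/2-1}U^{q/2}\le48^{q/2-1}\big(|b|^q+(V+1/\mu)^{q/2}\big).$$
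Since $\int|b|^q\le m^{q/2-1}\|b\|_2^2$ and $q\to2$, it follows from (4.3) that
$$\mathbb E\|b+\xi\|_q^q\le C_\theta(\kappa)^2+o(1),$$
uniformly in $f$. Conditioning on $s\in\Sigma_m$ proves the upper bound.

*Step 3 (lower bound for $q_*=2$, $\kappa\le\infty$).* Fix $0<t<1$. Put $N=\lceil m/t\rceil$ and $D=N^{-1/2}\sum_{k=1}^Ne(kx_1)$. Given $s\in\Sigma_m$, let $g$ be a sum of $N-m$ terms of $D$ whose frequencies do not occur in $s$. Then
$$\langle D-s,g\rangle=\langle D,g\rangle=\|g\|_2^2=\alpha:=1-m/N\longrightarrow1-t.$$

For fixed $\omega>1$ let $\Omega=\{\mathbf x:|x_1|\le\omega/N\}$, with $x_1$ taken in $[-1/2,1/2)$. The integral of $|D|^2$ outside $\Omega$ is at most $1/\omega$. By the Cauchy–Schwarz inequality, $\lambda:=\int_\Omega|g|^2$ satisfies $\sqrt\lambda\ge\alpha-\omega^{-1/2}$.

We have $1-q'/2=(q/2-1)/(q-1)$, so $|\Omega|^{1-q'/2}\to1/\kappa$. Hölder's inequality on $\Omega$ and on its complement gives, uniformly in $s$,
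$$\|g\|_{q'}^{q'}\le|\Omega|^{1-q'/2}\lambda^{q'/2}+(\alpha-\lambda)^{q'/2}=\alpha-(1-1/\kappa)\lambda+o(1).$$
Letting first $m\to\infty$ and then $\omega\to\infty$, we obtain
$$\limsup\,\sup_s\|g\|_{q'}^2\le(1-t)-(1-1/\kappa)(1-t)^2=\frac{(1-t)^2}{h_\kappa(t)}.$$
Since $\|D-s\|_q\ge\alpha/\|g\|_{q'}$, this shows $\liminf\sigma_m(D)_{L_q}^2\ge h_\kappa(t)$. Finally, $N^{1/2-1/\theta}D\in\mathcal A_\theta$, so
$$\liminf m^{2/\theta-1}\sigma_m(\mathcal A_\theta)_{L_q}^2\ge t^{2/\theta-1}h_\kappa(t).$$
Taking the supremum over $t$ completes the proof. ∎

Theorem 4.2 also gives the exact constant for polynomially decaying coefficients.

**Corollary 4.4.** *Let $c_j=j^{-\alpha}$ with $\alpha>1$, and let $2<q<\infty$. Then, in every dimension,*
$$\sigma_m(\mathcal F(c))_{L_q}\sim\gamma_q\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha}\frac{m^{1/2-\alpha}}{\sqrt{2\alpha-1}}\sim\gamma_q\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha}\sigma_m(\mathcal F(c))_{L_2}.$$

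*Proof.* Write the optimizer in Lemma 2.2 as $\tau=R^{-\alpha}$. Comparison with integrals gives, as $\mu\to\infty$,
$$\mu\sim\frac{\alpha R}{\alpha-1},\qquad V_\mu(c)\sim\Big(\frac1{\alpha-1}-\frac1{2\alpha-1}\Big)R^{1-2\alpha}\sim\Big(\frac\alpha{\alpha-1}\Big)^{2\alpha}\frac{\mu^{1-2\alpha}}{2\alpha-1}.$$
For $\mu=(1+\varepsilon)m$, formula (2.1) shows that truncation lowers $V_\mu(c)$ by at most
$$2\tau\sum_{j>Km}c_j=O_\alpha(K^{1-\alpha}m^{1-2\alpha}).$$
Apply Theorem 4.2, and then let $K\to\infty$ and $\varepsilon\to0$. ∎

## 5 Application – mixed Besov classes in high dimensions

Constants depend on the choice of the quasi-norm, and we use the one from [7]. Let $I_0=\{0\}$ and $I_j=\{k\in\mathbb Z:2^{j-1}\le|k|<2^j\}$ for $j\ge1$. The block $I_{\mathbf j}=I_{j_1}\times\dots\times I_{j_d}$ has $2^{|\mathbf j|_1}$ elements. For $2\le p<\infty$ and $0<\theta\le1$, the space $\mathbf B=\mathbf B^{1/\theta-1/2}_{p,\theta}(\mathbb T^d)$ has the quasi-norm given by
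$$\|f\|_{\mathbf B}^\theta=\sum_{\mathbf j\in\mathbb N_0^d}2^{|\mathbf j|_1(1-\theta/2)}\Big\|\sum_{\mathbf k\in I_{\mathbf j}}\hat f(\mathbf k)e_{\mathbf k}\Big\|_p^\theta.$$
This quasi-norm is multiplicative on tensor products. By Hölder's inequality on each block, its unit ball is contained in $\mathcal A_\theta$.

For $p>2$ a Dirichlet kernel has too large a Besov norm for our purpose. We therefore build the peak in Proposition 4.1 from blocks of almost constant modulus. These come from the classical polynomials with quadratic phases, see Littlewood [5] and Kahane [4].

**Lemma 5.1.** *There are polynomials $\chi_j\in\mathcal T(I_j)$, $j\ge1$, with $2^j$ coefficients of modulus one, such that the functions $2^{-j/2}|\chi_j|$ are uniformly bounded and tend to $1$ almost everywhere.*

*Proof.* We use van der Corput's lemma [15, Lemma 4.8]: if $\Phi$ is real, $\Phi'$ is monotone and $|\Phi'|\le3/4$ on $[a,b]$, then $\sum_{a<k\le b}e(\Phi(k))=\int_a^be(\Phi(y))\,\mathrm dy+O(1)$.

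Put $M=2^{j-1}$ and $P(x)=\sum_{k=0}^{M-1}e\big(k^2/(4M)+kx\big)$. For $-3/4\le x\le1/4$, completing the square gives
$$|P(x)|=\sqrt{2M}\,\Big|\int_{\sqrt{2M}\,x}^{\sqrt{2M}\,(x+1/2)}e(y^2/2)\,\mathrm dy\Big|+O(1).$$
The Fresnel integral over the real line converges and has modulus one. Hence $|P|/\sqrt{2M}$ is uniformly bounded and tends almost everywhere to the indicator function of $(-1/2,0)$ modulo one. The polynomial
$$\chi_j(x)=e(Mx)P(x)+e(-Mx)P(-x)$$
has the required properties. ∎

**Theorem 5.2.** *Let $2\le p<\infty$, $0<\theta\le1$ and $2<q<\infty$. If $d=d(m)$ satisfies $d/\sqrt m\to\infty$, then*
$$\lim_{m\to\infty}m^{1/\theta-1/2}\,\sigma_m\big(\mathbf B^{1/\theta-1/2}_{p,\theta}(\mathbb T^d)\big)_{L_q}=\gamma_q\,C_\theta(\infty).$$
*The same limit holds for the supremum of these widths over all $d$.*

*Proof.* The upper bound follows from Theorem 4.3, uniformly in $d$. For the lower bound fix $0<t<1$ and $0<\varepsilon<(1-t)/2$.

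*Step 1 (the peak).* By Lemma 5.1 and dominated convergence, $\|\chi_j\|_{\mathbf B}^\theta\sim2^j$ and
$$\int_0^1\Big\|\frac{\chi_j+e(y)\chi_{j+1}}{\sqrt{3\cdot2^j}}\Big\|_{q'}^{q'}\,\mathrm dy\longrightarrow\int_0^1\Big|\frac{1+\sqrt2\,e(y)}{\sqrt3}\Big|^{q'}\,\mathrm dy<1.$$
The inequality is strict because $q'<2$ and the last function has $L_2$-norm one and non-constant modulus.

So there is $\varrho<1$ such that, for every large $j$ and a suitable $y$, the polynomial $\psi_j=\chi_j+e(y)\chi_{j+1}$ satisfies $\|\psi_j\|_{q'}\le\varrho\sqrt{3\cdot2^j}$. It has $3\cdot2^j$ coefficients of modulus one, and $\|\psi_j\|_{\mathbf B}^\theta\sim3\cdot2^j$.

Choose $r$ with $\gamma_q\varrho^r\le\varepsilon$. Let $\phi(\mathbf z)=\psi_j(z_1)\cdots\psi_j(z_r)$ and $T=(3\cdot2^j)^r$. Then (4.1) holds. Fixing $j$ large enough, we also have $\|\phi\|_{\mathbf B}^\theta\le(1+\varepsilon)T$.

*Step 2 (the fooling function).* Adding dummy variables does not change the Besov quasi-norm. It does not change $\sigma_m(f)_{L_q}$ either, since an approximant can be averaged over them. We may therefore assume $d\le m^{3/4}$.

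Put $L^*=m/(tT)$. Choose the integer $J$ with $2L^*/d\le2^J<4L^*/d$, and let $n=\lceil L^*2^{-J}\rceil$. Then $d/4<n\le d/2+1$. As $m\to\infty$, we eventually have $n+r\le d$, and
$$J\to\infty,\qquad\frac{2^J}n\le\frac{16L^*}{d^2}\to0,\qquad N:=Tn2^J\sim\frac mt.$$
The function
$$f(\mathbf z,\mathbf y)=\phi(\mathbf z)\sum_{l=1}^n\chi_J(y_l)$$
has $N$ coefficients of modulus one, and $\|f\|_{\mathbf B}^\theta\le(1+\varepsilon+o(1))N$. Proposition 4.1 with $I=I_J$, together with (2.2), gives
$$\liminf_{m\to\infty}m^{2/\theta-1}\frac{\sigma_m(f)_{L_q}^2}{\|f\|_{\mathbf B}^2}\ge\frac{\gamma_q^2\,t^{2/\theta-1}}{(1+\varepsilon)^{2/\theta}(1+2\varepsilon)^3}\Big(\frac1{t+2\varepsilon}-1\Big).$$
Let $\varepsilon\to0$ and take the supremum over $t$. ∎

**Remark.** For $q>2$, Theorem 5.2 gives the smallest dimension-free asymptotic constant for the widths in [7, Theorem 5.1], and this constant does not depend on $p$. For fixed $d$ we obtain it only as an upper bound for the Besov classes.
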